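\documentclass[11pt,oneside,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\SU}{\mathrm{SU}(d)}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Cost}{\operatorname{Cost}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Pinv}{\Pi_{\mathrm{inv}}}
\newcommand{\Pbig}{\Pi_{\mathrm{big}}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}

\begin{document}

\title{Optimizing the Communication Cost of Consensus\\ over Quantum Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
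\maketitle

\begin{abstract}
The quantum gossip algorithm symmetrizes the state of $N$ qudits of dimension $d$ by swapping neighbors at random. However its clocks are tuned, it must send $\Omega(N)$ qudits across every bisection of the network. This paper studies how much quantum communication the task itself requires. Local operations and classical communication are free, there is no prior entanglement, and the error is measured in the diamond norm.

For fixed $d$ and any fixed error in $(0,1)$, it is shown that the optimal number of qubits across a cut with two connected sides of comparable size is
\[
\tfrac12(d^2-1)\log_2N+O(1).
\]
The coefficient is strictly smaller than the one given by Schur compression. The optimal protocol shares a reference frame in superposition and afterwards sends only a bounded number of qubits.

For all $N$ and $d$, and error at most $1/20$, a cut whose smaller side has $n$ vertices must carry $\Omega\big(\log\binom{n+d^2-1}{n}\big)$ qubits. An exact protocol attains this order on all edges of a spanning tree at once. For such errors, this determines the total cost on every tree up to an absolute constant. For fixed $d$ the total is $\Theta(N\log N)$ on the path and $\Theta(N)$ on grids of fixed dimension at least two.
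\end{abstract}

\section{Introduction}

In a consensus problem, agents that interact only with their neighbors must agree on a quantity that depends on all of their data. The gossip algorithm \cite{Boyd} does this by repeated pairwise averaging. Mazzarella, Sarlette and Ticozzi \cite{MST} carried the problem to quantum networks. There the goal is to replace the joint state by its average over all permutations of the nodes, and a gossip step swaps two neighbors with probability $1/2$.

Much of the later work concerns the speed of this process. In \cite{SDPJ} the quantum dynamics is related to classical consensus on induced graphs. Jafarizadeh \cite{Jaf} optimizes both the clock rates and the choice of neighbors. By the spectral gap theorem of \cite{CLR}, he finds that the optimal quantum and classical rates coincide for every $d$. Even so, the optimal relaxation time on a path is of order $N^3$ ticks. In \cite{SLJJ} it is proved that quantum gossip on more than two qubits cannot symmetrize all states in finite time. Other local dynamics are studied in \cite{Tic,LLWQ,Nov}.

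These works analyze particular interaction rules. Here we optimize over all protocols, and count the qubits sent over each link. A protocol that only swaps qudits has an obvious bottleneck. If one half of the network holds zeros and the other half holds ones, then $\Omega(N)$ qudits must cross between the halves. The true cost turns out to be exponentially smaller, and it can be found up to an additive constant.

All results are for the model of Definition~\ref{def:protocol}. Unlike gossip, it allows arbitrary local memory and computation and free classical communication. It requires correlations with an external reference to be reproduced.

The main result is Theorem~\ref{thm:sharp}. For fixed $d$ and fixed error in $(0,1)$, a cut with connected sides of comparable size costs $\frac12(d^2-1)\log_2N+O(1)$ qubits. For a network of qubits this is $\frac32\log_2N+O(1)$, counting both directions. The number $d^2-1$ enters as the dimension of $\SU$. Symmetrization lets the two sides align their reference frames coherently to precision $N^{-1/2}$. Conversely, a shared frame of that precision is almost the only quantum resource needed to symmetrize.

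Theorems~\ref{thm:exact} and~\ref{thm:uniform} give the order of the cost on trees, uniformly in $N$ and $d$, for error at most $1/20$. In contrast to the gossip rate, the cost depends on $d$, and its behavior changes when one side of a cut has about $d^2$ vertices.

The closest earlier work lies in two areas. The first is compression by the Schur transform \cite{BCH,YCE,HMWY}, of which Theorem~\ref{thm:exact} is a direct application. It gives the coefficient $d(d-1)$. The coefficient $(d^2-1)/2$ is known as the memory needed to store identically prepared states \cite{YBCH}, but nearly all of that memory can be classical. Here the input is arbitrary, the exchange is two-way, and the whole amount must be quantum. The second area is the entanglement of maximally mixed invariant states, which is known to be logarithmic \cite{LT,Moh,LPRS}. The idea that a non-abelian conservation law forces entanglement comes from those papers, and it underlies Theorem~\ref{thm:uniform}.

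The proof of Theorem~\ref{thm:sharp} also draws on quantum reference frames \cite{BRS}, on the gentleness of noisy measurements \cite{AR}, and on Berezin--Toeplitz operators \cite{BMS}. To our knowledge, the communication cost of symmetrization had not been determined before.

Section~\ref{sec:model} formulates the problem. Section~\ref{sec:exact} gives the exact protocol, the uniform lower bound and the results for specific topologies. Section~\ref{sec:sharp} determines the leading coefficient, and Section~\ref{sec:conclusion} concludes.

\section{Quantum Consensus Protocols}
\label{sec:model}

Let $\cG=(\mathcal V,\mathcal E)$ be a connected graph on $N\ge2$ vertices. Each vertex holds one qudit with state space $\cH=\mathbb C^d$, where $d\ge2$. Let $U_\pi$ be the unitary that permutes the qudits according to $\pi$. The consensus channel is
\[
\cS(\rho)=\frac1{N!}\sum_{\pi\in S_N}U_\pi\rho\,U_\pi^\dagger .
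\]
For $A\subseteq\mathcal V$, let $\cS_A$ be the same average over the permutations of $A$ only. Then $\cS_A\cS=\cS\cS_A=\cS$. We write $\log$ for the logarithm to base two.

\subsection*{Communication Cost \& Problem Formulation}

\begin{definition}
\label{def:protocol}
A \emph{protocol} consists of local quantum operations, classical messages and transmissions of qubits along edges. There is no prior entanglement. Each edge $e$ has an integer budget $q_e$, fixed in advance, which bounds the total number of qubits sent over it in the two directions. At the end each vertex outputs one qudit, and all other records are discarded. If the resulting channel $\Phi$ satisfies
\[
\tfrac12\big\|\big((\Phi-\cS)\otimes\mathrm{id}\big)(\rho)\big\|_1\le\epsilon
\]
for every joint state $\rho$ of the network and a reference system, we speak of an \emph{$\epsilon$-protocol}.
\end{definition}

Let $q(A)$ be the sum of $q_e$ over the edges leaving $A$. Let $\Cost_\epsilon(\cG)$ be the minimum of $\sum_eq_e$ over all $\epsilon$-protocols.

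\subsection*{Symmetry \& Schmidt Rank}

By Schur--Weyl duality \cite{FH},
\begin{equation}
\label{eq:SW}
\cH^{\otimes n}=\bigoplus_\mu Q_\mu\otimes P_\mu .
\end{equation}
Here $\mu$ runs over the partitions of $n$ with at most $d$ rows, and $Q_\mu$ and $P_\mu$ are irreducible representations of $\SU$ and $S_n$. The operators that commute with all permutations are the linear combinations of the $g^{\otimes n}$ with $g\in\SU$. Counting their dimension gives
\begin{equation}
\label{eq:B}
\sum_\mu(\dim Q_\mu)^2=2^{B(n)},\qquad B(n):=\log\binom{n+d^2-1}{n}.
\end{equation}
The function $B$ is increasing and subadditive, because $2^{B(n)}=\dim\Sym^n(\mathbb C^{d^2})$.

\begin{lemma}
\label{lem:absorb}
If the Kraus operators of a channel $\Psi$ commute with every $g^{\otimes N}$, then $\cS\Psi=\cS$.
\end{lemma}

\begin{proof}
The adjoint of $\Psi$ fixes each $g^{\otimes N}$. These operators span the range of the adjoint of $\cS$.
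\end{proof}

Both lower bounds use the following standard facts (compare \cite{TH}).

\begin{lemma}
\label{lem:rank}
Suppose that the two sides of the cut $(A,\mathcal V\setminus A)$, each with its own reference, start in a product state. Then the output of a protocol is a mixture of vectors of Schmidt rank at most $2^{q(A)}$. This remains true after conditioning on local measurements.

If a projector $\Pi$ satisfies $\|\Pi(a\otimes b)\|^2\le\gamma$ for all unit product vectors, then $\|\Pi\psi\|^2\le r\gamma\|\psi\|^2$ for all $\psi$ of Schmidt rank at most $r$.
\end{lemma}

\begin{proof}
A local Kraus operator does not increase the Schmidt rank, and sending one qubit at most doubles it. For the second statement, apply the triangle and Cauchy--Schwarz inequalities to the Schmidt decomposition.
\end{proof}

\section{Exact Consensus with Logarithmic Communication}
\label{sec:exact}

\subsection{The Tree Protocol}

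For an edge $e$ of a tree, let $n_e$ be the number of vertices in the smaller of the two components left by deleting $e$.

\begin{theorem}
\label{thm:exact}
For every spanning tree $\cT$ of $\cG$ there is a $0$-protocol that uses only the edges of $\cT$, with
\[
q_e\le\min\{B(n_e),\ d(d-1)\log(n_e+1)\}+2 .
\]
\end{theorem}

\begin{proof}
A vertex that holds a set $A$ of $n$ qudits can pass it on in compressed form. It measures $\mu$ in \eqref{eq:SW}, discards $P_\mu$, announces $\mu$ and sends $Q_\mu$. The receiver appends the maximally mixed state on $P_\mu$. The net effect is to move the qudits and apply $\cS_A$. The number of qubits sent is at most $\lceil\log\max_\mu\dim Q_\mu\rceil$. We have $\dim Q_\mu\le2^{B(n)/2}$ by \eqref{eq:B}, and $\dim Q_\mu\le(n+1)^{d(d-1)/2}$ by Weyl's dimension formula.

Root $\cT$ at a centroid, so that the subtree below $e$ has $n_e$ vertices. In an upward pass, each non-root vertex waits for its children and then passes all qudits of its subtree to its parent. The root applies $\cS$. In a downward pass, each vertex keeps its own qudit and passes to each child the qudits of that child's subtree. The overall channel is a product of channels $\cS_A$, one of which is $\cS$. It therefore equals $\cS$.
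\end{proof}

Each edge is used twice, and the classical labels take only $O(B(n_e))$ bits. No synchronization is needed. If one message is sent per activation, the protocol ends in finite time under any clocks that activate each tree edge infinitely often.

\subsection{A Lower Bound for Every Cut}

\begin{lemma}
\label{lem:moment}
Let $p_m=\int_{\SU}|\tr g/d|^{2m}\,dg$. Then $\log(1/p_m)\ge B(m)/20$ for all $m\ge1$.
\end{lemma}

\begin{proof}
The integral of $|\tr g|^{2m}$ is the dimension of the span of the permutations on $\cH^{\otimes m}$. It is therefore at most $m!\le m^m/2^{m-1}$. For $m\le d^2$ this gives
\[
\log(1/p_m)\ge m\log(2d^2/m)-1\ge\tfrac12m\log(2d^2/m).
\]
In this range $B(m)\le m\log(2ed^2/m)\le\frac52m\log(2d^2/m)$, and the claim follows.

Now let $m>d^2$. We may take $g$ Haar distributed in $\mathrm U(d)$. Put $Y_i=1-|g_{ii}|^2$. By Cauchy--Schwarz, $|\tr g/d|^{2m}\le\exp(-\frac md\sum_iY_i)$. Given the first $i-1$ columns of $g$, column $i$ is uniform on the unit sphere of a space of dimension $d-i+1$. Hence the conditional probability of $Y_i\le y$ is at most $y^{d-i}$. The conditional mean of $e^{-mY_i/d}$ is then at most $(d-i)!\,(d/m)^{d-i}\le(d^2/m)^{d-i}$. Multiplying over $i$ gives $p_m\le(d^2/m)^{d(d-1)/2}$.

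We also have $p_m\le p_{d^2}\le2^{-d^2/2}$. Together these bounds give $\log(1/p_m)\ge\frac18d^2\log(2m/d^2)$. Since $B(m)\le d^2\log(2em/d^2)\le\frac52d^2\log(2m/d^2)$, the claim follows.
\end{proof}

We use one published fact: a compact simple Lie group has at most $D$ irreducible representations of dimension at most $D$ \cite{GLM}.

\begin{theorem}
\label{thm:uniform}
Let $\epsilon\le1/20$ and $1\le|A|=n\le N/2$. On any graph and for any $d\ge2$, every $\epsilon$-protocol has $q(A)\ge B(n)/560$.
\end{theorem}

\begin{proof}
Write $q=q(A)$. Let every qudit be maximally entangled with a reference on its own side of the cut. Let $\SU$ act by $g$ on each qudit and by $\bar g$ on each reference. Let $\Pinv$ project onto the invariant vectors of the whole system. The input is invariant, and permutations commute with the action. So the ideal output is supported on the range of $\Pinv$.

Decompose side $A$, including its references, into irreducible representations. Let $\Pbig$ project onto those of dimension at least $2^{q+1}$. It commutes with $\Pinv$. An invariant vector pairs a representation $\kappa$ with its dual in a maximally entangled state. A product state has fidelity at most $1/\dim\kappa$ with that state. Summing over $\kappa$ gives $\|\Pinv\Pbig(a\otimes b)\|^2\le2^{-q-1}$ for unit product vectors.

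Let $\psi$ have Schmidt rank at most $2^q$. Lemma~\ref{lem:rank}, applied to $\Pbig\psi$, gives
\[
\|\Pinv\Pbig\psi\|^2\le\tfrac12\|\Pbig\psi\|^2 .
\]
The actual output fails the test $\Pinv$ with probability at most $\epsilon$. It therefore passes $\Pbig$ with probability at most $2\epsilon$. For the ideal output we obtain
\begin{equation}
\label{eq:big}
\Pr(\Pbig)\le3\epsilon\le3/20 .
\end{equation}

We now bound this probability from below. Suppose that the random permutation moves $j$ qudits out of $A$. Side $A$ then consists of $n-j$ invariant pairs and the maximally mixed state on $\cH^{\otimes j}\otimes\bar\cH^{\otimes j}$. A representation $\kappa$ with character $\chi_\kappa$ occurs with probability
\[
\dim\kappa\int|\tr g/d|^{2j}\,\overline{\chi_\kappa(g)}\,dg\le(\dim\kappa)^2p_j .
\]
Since $0\le j\le n$ and $j$ has mean $n(N-n)/N\ge n/2$, we have $\Pr(j\ge1)\ge1/2$ and $\Pr(j\ge n/4)\ge1/3$.

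If $q=0$, then $\Pr(\Pbig)\ge\frac12(1-p_1)\ge3/8$, contrary to \eqref{eq:big}. So $q\ge1$. Put $m=\lceil n/4\rceil$. The fact quoted from \cite{GLM} gives $\Pr(\Pbig)\ge\frac13(1-8^{q+1}p_m)$. By \eqref{eq:big}, $8^{q+1}p_m>1/2$. Hence
\[
7q\ge3q+4>\log(1/p_m)\ge B(m)/20\ge B(n)/80 . \qedhere
\]
\end{proof}

\subsection{Optimal Results for Different Topologies}

\begin{corollary}
\label{cor:topologies}
Let $0\le\epsilon\le1/20$.
\begin{enumerate}
\item On every tree, $\Cost_\epsilon=\Theta\big(\sum_eB(n_e)\big)$, with absolute constants. This is $\Theta(NB(N))$ on the path, and $\Theta(NB(k))$ on a symmetric star with at least two branches of length $k$.
\item For fixed $d$, every connected graph has $N/2\le\Cost_\epsilon=O(N\log N)$.
\item For fixed $d$ and fixed $k\ge2$, the grid $\{0,\dots,L-1\}^k$ has $\Cost_\epsilon=\Theta(N)$.
\end{enumerate}
\end{corollary}

\begin{proof}
The first statement follows from Theorems~\ref{thm:exact} and~\ref{thm:uniform}, since $B\ge2$ is increasing and subadditive. For the second, Theorem~\ref{thm:uniform} gives $q(\{v\})\ge1$ at every vertex, and Theorem~\ref{thm:exact} gives the upper bound.

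For the third, give a vertex $v\ne0$ level $j$ if $2^j$ is the largest power of two dividing all its coordinates. Define its parent by rounding the coordinates down to multiples of $2^{j+1}$. Run the tree protocol, and relay each message along a shortest path of the grid. A vertex of level $j$ has a subtree of size at most $2^{kj}$. Its messages therefore have $O(j+1)$ qubits, and they travel at most $k2^j$ edges. There are at most $(2L/2^j)^k$ such vertices. The total is $O\big(N\sum_j(j+1)2^{-(k-1)j}\big)=O(N)$.
\end{proof}

Up to absolute constants, $B(n)$ equals $n\log(2d^2/n)$ for $n\le d^2$ and $d^2\log(2n/d^2)$ for $n\ge d^2$. The load on a tree edge is thus nearly linear in $n_e$ until $n_e$ reaches $d^2$, and logarithmic afterwards.

\section{Optimization of the Leading Coefficient}
\label{sec:sharp}

The tree protocol sends about $d(d-1)\log N$ qubits over a central edge. The next theorem shows that this is not optimal once any error is allowed. In this section $s=d^2-1$.

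\begin{theorem}
\label{thm:sharp}
Fix $d\ge2$, $\alpha>0$ and $0<\epsilon<1$. The implied constants below depend only on these three numbers.
\begin{enumerate}
\item[(a)] On any graph, every $\epsilon$-protocol satisfies
\[
q(A)\ge\frac{d^2-1}{2}\log N-O(1)\qquad\text{whenever }\alpha N\le|A|\le(1-\alpha)N .
\]
\item[(b)] Let $\cT$ be a spanning tree, and let $\mathcal F$ be a set of its edges such that every component of $\cT-\mathcal F$ has at least $\alpha N$ vertices. There is an $\epsilon$-protocol on $\cT$ with
\[
q_e\le\frac{d^2-1}{2}\log N+O(1)\qquad\text{for all }e\in\mathcal F,
\]
and with $q_e=O(\log N)$ on the other edges.
\end{enumerate}
\end{theorem}

If both sides of a cut are connected, some spanning tree crosses it exactly once. For such a cut, with both sides of size at least $\alpha N$, the two bounds match.

\subsection{Lower Bound through Alignment of Frames}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(a)]
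Put $\theta=|A|/N$, and fix a diagonal density matrix $\sigma$ with distinct eigenvalues.

\emph{The input.} Give side $A$ the reference space $L^2(\SU)$, with coordinate $g$, in the state given by the constant function. Prepare each qudit of $A$ in the state $\sigma$ and rotate it by $g$, controlled on the reference. Prepare the other side in the same way, with coordinate $h$. This is a product state across the cut.

Let $\gamma\in\SU$ act by $(g,h)\mapsto(\gamma g,\gamma h)$ on the references and by $\gamma^{\otimes N}$ on the qudits. The input is supported on invariant vectors, and so is the ideal output.

\emph{The test.} Each side rotates its output qudits by the inverse of its own coordinate. After these local unitaries the group acts on the references alone. The invariant projector $\Pinv$ becomes the projector onto functions of $\kappa=g^{-1}h$.

Each side now measures each of its qudits with a fixed informationally complete measurement. It averages the associated bounded unbiased estimators of the one-qudit state. In the ideal output, conditionally on $(g,h)$, the two averages have means
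\[
\theta\sigma+(1-\theta)\kappa\sigma\kappa^\dagger
\qquad\text{and}\qquad
\theta\kappa^\dagger\sigma\kappa+(1-\theta)\sigma .
\]
Their mean square errors are $O(1/N)$. Indeed, the outcomes are independent given the permutation, and the number of exchanged qudits is hypergeometric. Solving these two linear relations gives estimates $x$ of $\kappa\sigma\kappa^\dagger$ and $y$ of $\kappa^\dagger\sigma\kappa$, again with mean square error $O(1/N)$. For $r=C_0/\sqrt N$ and $\eta>0$, define
\[
E(x,y)=\Big\{\kappa:\ \|\kappa\sigma\kappa^\dagger-x\|\le r,\ \ \|\kappa^\dagger\sigma\kappa-y\|\le r,\ \ \min_{i,j}|\kappa_{ij}|\ge\eta\Big\}.
\]
The test accepts on the projector $\Pinv\mathbf 1_{E(x,y)}(\kappa)$. Its two factors commute.

The ideal output passes $\Pinv$ with certainty, so it is accepted with probability $\Pr(\kappa\in E(x,y))$. To compute this probability we may measure $g$ and $h$ at the start, and then $\kappa$ is Haar distributed. By Chebyshev's inequality we can fix $C_0$ large and $\eta$ small so that it is at least $(1+\epsilon)/2$. The actual output is then accepted with probability at least $(1-\epsilon)/2$.

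\emph{The volume of $E(x,y)$.} Let $\kappa,\kappa'\in E(x,y)$. Both $\kappa^\dagger\kappa'$ and $\kappa'\kappa^\dagger$ commute with $\sigma$ up to an error $2r$. Since the eigenvalues of $\sigma$ are distinct, there are diagonal matrices $D_1,D_2$ with
\[
\kappa'=\kappa D_1+O(r)=D_2\kappa+O(r).
\]
All entries of $\kappa$ have modulus at least $\eta$. Comparing entries gives $(D_1)_{jj}=(D_2)_{ii}+O(r)$ for all $i,j$. Hence $\kappa'=\zeta\kappa+O(r)$ for a scalar $\zeta$, and taking determinants gives $\zeta^d=1+O(r)$. So $E(x,y)$ lies in $d$ balls of radius $O(r)$. Its Haar measure is $O(N^{-s/2})$, uniformly in $x$ and $y$.

\emph{States of small Schmidt rank.} Regard unit vectors $a$ and $b$ of the two sides as vector-valued functions of $g$ and $h$. For any measurable set $E$, Cauchy--Schwarz gives
\[
\|\Pinv\mathbf 1_E(a\otimes b)\|^2=\int_E\Big\|\int a(g)\otimes b(g\kappa)\,dg\Big\|^2d\kappa\le\int_Ed\kappa .
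\]
The estimates $x$ and $y$ come from local measurements. Conditioning on them and applying Lemma~\ref{lem:rank}, we obtain $(1-\epsilon)/2\le2^{q(A)}\,O(N^{-s/2})$.
\end{proof}

\subsection{Gentle Measurement of Symmetric Blocks}

For unit vectors $u,v\in\cH$, put $\dist(u,v)=(1-|\langle u|v\rangle|^2)^{1/2}$. This is a metric on rays. Under the uniform probability measure on the unit sphere, a ball of radius $y\le1$ has measure $y^{2d-2}$.

Consider a bounded number $M$ of blocks of qudits, with sizes $cN\le m_b\le N$ for a constant $c>0$. In this subsection the implied constants depend only on $d$, $c$ and $M$. Let
\[
\cB=\bigotimes_{b=1}^M\Sym^{m_b}(\cH).
\]
Let $\Omega$ be the product of $M$ unit spheres, with $\dist(u,v)=\sum_b\dist(u_b,v_b)$. For $u\in\Omega$ put $\ket u=\bigotimes_bu_b^{\otimes m_b}$. By Schur's lemma,
\[
(C\psi)(u)=\sqrt{\dim\cB}\;\langle u|\psi\rangle
\]
defines an isometry $C:\cB\to L^2(\Omega)$. For a bounded matrix-valued function $F$ on $\Omega$, set
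\[
T[F]=C^\dagger FC=\dim\cB\int\ket u\bra u\otimes F(u)\,du .
\]
Then $\|T[F]\|\le\sup\|F\|$ and $T[F]^\dagger=T[F^\dagger]$. Conjugating by $g$ on all qudits replaces $F(u)$ by $F(g^{-1}u)$.

Suppose that at least $cN$ qudits are marked in each block. Let $T'[F]$ be the same construction on the marked qudits, tensored with the identity on the others.

\begin{lemma}
\label{lem:toeplitz}
If $F$ is $L$-Lipschitz and $\sup\|F_1\|\le1$, then
\begin{align}
\|T[F_1]\,T[F]-T[F_1F]\|&=O(L/\sqrt N),\label{eq:product}\\
\big\|(T'[F]-T[F])|_{\cB}\big\|&=O(L/\sqrt N).\label{eq:sub}
\end{align}
If the values of $F$ are isometries and $L/\sqrt N$ is small enough, then the polar factor of $T[F]$ is an isometry within $O(L/\sqrt N)$ of $T[F]$.
\end{lemma}

\begin{proof}
Let $C'$ be the isometry for the marked qudits, whose numbers are $m_b'$. Put $R=(C'\otimes I)C^\dagger$. This is an integral operator whose kernel takes values in the space of the unmarked qudits. At $(u,v)$ the kernel has norm at most
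\[
\dim\cB\prod_b|\langle u_b|v_b\rangle|^{m_b'}\le\prod_bO(N^{d-1})\,e^{-cN\dist(u_b,v_b)^2/2}.
\]
By the formula for the measure of a ball, the integral of this bound times $\dist(u,v)$, over either variable, is $O(N^{-1/2})$. The Schur test gives $\|FR-RF\|=O(L/\sqrt N)$.

On $\cB$ we have $T'[F]=(C'\otimes I)^\dagger FRC$ and $T[F]=(C'\otimes I)^\dagger RFC$. This proves \eqref{eq:sub}. When all qudits are marked, $R=CC^\dagger$, and the difference in \eqref{eq:product} is $C^\dagger F_1(RF-FR)C$. This proves \eqref{eq:product}. The last statement follows by taking $F_1=F^\dagger$.
\end{proof}

We next define a noisy measurement of the direction of one block. Let $\Lambda$ be a large integer, put $w=\Lambda/\sqrt N$, and assume $N\ge\Lambda^4$. Let $J$ be a maximal $w$-separated set of rays. For $j\in J$ define $a_j(u)>0$ by
\[
a_j(u)^2=\frac{e^{-\dist(u,j)/w}}{\sum_{j'\in J}e^{-\dist(u,j')/w}} .
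\]
Then $\sum_ja_j^2=1$, and each $\ln a_j$ is $(1/w)$-Lipschitz. Put $t=6\Lambda^4$. Let $\Pi_j$ project onto the states of the block in which more than $t$ qudits are orthogonal to $j$.

\begin{lemma}
\label{lem:local}
For a single block and any unit vector $\psi$, we have $\sum_j\|\Pi_jT[a_j]\psi\|^2=O(\Lambda^{-2})$.
\end{lemma}

\begin{proof}
Let $m$ be the size of the block, and let $\chi_j$ be the indicator of $\dist(u,j)\le\Lambda w$. In the state $u^{\otimes m}$, the number of qudits orthogonal to $j$ is binomial with mean $m\dist(u,j)^2$. On the support of $\chi_j$ this mean is at most $\Lambda^4=t/6$. By Chernoff's bound, the number then exceeds $t$ with probability at most $2^{-t}$. Bounding the operator norm by the Hilbert--Schmidt norm gives
\[
\|\Pi_jC^\dagger\chi_j\|^2\le O(N^{d-1})\,(\Lambda w)^{2d-2}\,2^{-t}=O(\Lambda^{-2}).
\]

By a volume comparison, at most $(2i+1)^{2d-2}$ points of $J$ lie within distance $iw$ of any $u$. By maximality, at least one lies within distance $w$. Hence, for every $u$,
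\[
\sum_j(1-\chi_j(u))\,a_j(u)^2\le e\sum_{i\ge\Lambda}(2i+3)^{2d-2}e^{-i}=O(\Lambda^{-2}).
\]
Now write $T[a_j]=C^\dagger\chi_ja_jC+C^\dagger(1-\chi_j)a_jC$, and use $\sum_j\|a_jC\psi\|^2=1$.
\end{proof}

After this measurement the block lies, up to a small error, in a subspace whose dimension does not depend on $N$. The outcome cannot simply be announced, because this would dephase collective observables that $\cS$ preserves. The protocol therefore measures directions relative to a frame that is itself in uniform superposition.

\subsection{The Optimal Protocol}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(b)]
The forest $\cT-\mathcal F$ has $k\le1/\alpha$ components. Choose a hub in each. At the start, the upward pass of Theorem~\ref{thm:exact} brings the qudits of each component to its hub. At the end, the downward pass returns them. These passes cost $O(\log N)$ qubits on edges outside $\mathcal F$, and the partial symmetrizations that they apply are absorbed by $\cS$. It remains to implement $\cS$ among the $k$ hubs.

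Implied constants now depend only on $d$ and $\alpha$. We fix $\Lambda$ at the end. We may assume that $N$ is large in terms of $\Lambda$ and $\epsilon$, since Theorem~\ref{thm:exact} covers bounded $N$.

Let $\Gamma$ be a maximal $N^{-1/2}$-separated subset of $\SU$ in the operator norm, so that $|\Gamma|=O(N^{s/2})$. Let $\nu_g>0$ be the Haar measure of the Voronoi cell of $g\in\Gamma$, with ties broken in a fixed order.

\subsubsection*{Steps of the Protocol}

\begin{enumerate}
\item \emph{Form blocks.} Each hub divides its $n$ qudits into $d$ blocks whose sizes differ by at most one. Every partition $\mu$ of $n$ with at most $d$ rows dominates this list of sizes. By Young's rule \cite{FH}, $P_\mu$ contains a unit vector fixed by all permutations within blocks. The hub measures $\mu$ and replaces the content of $P_\mu$ by that vector. The state now lies in $\cB$, with $M=kd$. The Kraus operators of this step commute with $\SU$.

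\item \emph{Share a frame.} The hubs create $\sum_{g\in\Gamma}\sqrt{\nu_g}\,\ket g^{\otimes k}$ by copying a register from hub to hub along $\cT$. This sends $\lceil\log|\Gamma|\rceil$ qubits over each edge of $\mathcal F$.

\item \emph{Measure in the frame.} Controlled on its copy of $g$, each hub applies to each of its blocks the polar factor of $T\big[\sum_ja_j(g^{-1}u)\ket j\big]$. It measures $j$ and announces it. Let $j_b$ be the outcome for block $b$.

\item \emph{Permute.} A uniform $\pi\in S_N$ is drawn and announced. It splits each block into at most $k$ parts according to the destination hub. Controlled on $g$, the owner rotates block $b$ by $g^{-1}$ and tests that at most $t$ of its qudits are orthogonal to $j_b$. If the test passes, each part lies in a known subspace of dimension at most $(t+1)^{d-1}$, which does not depend on $g$. Each part is encoded and sent. The receiver decodes it, rotates it back using its own copy of $g$, and places the qudits as prescribed by $\pi$. This step sends $O(\log\Lambda)$ qubits over each edge.

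\item \emph{Erase the frame.} Hubs $2,\dots,k$ measure their copies of $g$ in a Fourier basis and announce the results. Hub $1$ corrects the resulting phases, and now holds the only copy. It removes this copy by the local operation described below.
\end{enumerate}

If any test fails, the output is arbitrary.

\subsubsection*{Analysis of the Error}

Write $X\approx Y$ when $\|X-Y\|=O(1/\Lambda)$ in the operator norm. Such bounds persist when a reference is attached. For $j=(j_1,\dots,j_M)$ and $u\in\Omega$, put $a_j(u)=\prod_ba_{j_b}(u_b)$. Define
\[
F_j(u)=\sum_{g\in\Gamma}\sqrt{\nu_g}\,a_j(g^{-1}u)\ket g,\qquad
\hat f_j(u)=\|F_j(u)\|,\qquad
f_j(u)=\Big(\int_{\SU}a_j(g^{-1}u)^2dg\Big)^{1/2},
\]
and
\[
F=\sum_j\ket j\otimes F_j,\qquad
\hat f=\sum_j\hat f_j\ket j,\qquad
f=\sum_jf_j\ket j,\qquad
H=\sum_j\ket j\bra j\otimes\frac{F_j}{\hat f_j}.
\]
The values of $F$, $\hat f$ and $f$ are unit vectors. The values of $H$ are isometries, and $H^\dagger F=\hat f$.

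All coordinates of $F$, $f$ and $F_j/\hat f_j$ are positive, with $(2/w)$-Lipschitz logarithms. Two unit vectors whose coordinate ratios lie in $[e^{-\delta},e^\delta]$ are at distance at most $\min(e^\delta-1,2)\le2\delta$. So $F$, $f$ and $H$ are $O(1/w)$-Lipschitz, and Lemma~\ref{lem:toeplitz} applies to them with error $O(1/\Lambda)$.

Moving $g$ to the center of its Voronoi cell changes $\ln a_j(g^{-1}u)$ by at most $MN^{-1/2}/w=M/\Lambda$. Therefore
\begin{equation}
\label{eq:net}
\sup_u\|\hat f(u)-f(u)\|=O(1/\Lambda).
\end{equation}

Identify $\ket g^{\otimes k}$ with $\ket g$. We may postpone the measurement of $j$, because later operations use $j$ only as a control. Steps 2 and 3 then apply an isometry $\approx T[F]$. By Lemma~\ref{lem:local}, applied for each $g$ and each block, the projections in Step 4 change this operator by $O(1/\Lambda)$. When the tests pass, Step 4 applies $U_\pi$ exactly. The Fourier measurements in Step 5, followed by the phase correction, map $\ket g^{\otimes k}$ to $\ket g$ coherently.

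The number of qudits that a block sends to hub $1$ is hypergeometric, with mean at least $\alpha\lfloor\alpha N/d\rfloor$. With probability $1-O(1/N)$, hub $1$ therefore holds at least $cN$ qudits of \emph{every} block, where $c=\alpha^2/(4d)$. Fix such a $\pi$ and mark these qudits. Then $T'[H]$ involves only registers held by hub $1$, and it is block diagonal in $j$.

To finish Step 5, hub $1$ tests for the range of the polar factor of $T'[H]$ and applies the adjoint of that isometry. By \eqref{eq:sub}, \eqref{eq:product} and \eqref{eq:net}, in that order, the branch of Steps 2--5 in which all tests pass is
\[
\approx U_\pi\,T'[H^\dagger]\,T[F]\approx U_\pi\,T[H^\dagger]\,T[F]\approx U_\pi\,T[\hat f]\approx U_\pi\,T[f]\approx U_\pi K .
\]
Here $K=\sum_j\ket j\otimes K_j$ is the polar factor of $T[f]$. Since $U_\pi K$ is an isometry, the failed branches have total probability $O(1/\Lambda)$.

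The operators $K_j$ do not depend on $\pi$. They commute with $\SU$, because each $f_j$ is invariant. Together with the projector onto $\cB^\perp$, they define a channel $\mathcal K$ as in Lemma~\ref{lem:absorb}. Let $\Psi$ be the channel of Step 1. After discarding $j$ and averaging over $\pi$, the protocol is within $O(1/\Lambda)+O(1/N)$, in the diamond norm, of
\[
\cS\,\mathcal K\,\Psi=\cS .
\]
Take $\Lambda$ to be a sufficiently large multiple of $\lceil1/\epsilon\rceil$. Each edge of $\mathcal F$ then carries $\lceil\log|\Gamma|\rceil+O(\log\Lambda)\le\frac s2\log N+O(1)$ qubits. Every other edge carries $O(\log N)$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

With local processing and free classical communication, quantum consensus can be reached exactly on any connected network. For fixed $d$, each link carries a logarithmic number of qubits. For fixed $d$ and fixed diamond-norm error in $(0,1)$, the optimal load across a cut with connected sides of comparable size is $\frac12(d^2-1)\log_2N+O(1)$. In the optimal protocol, all but a bounded number of these qubits serve to share a frame that does not depend on the input. They can be sent before the data are available.

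Three questions are not settled here. The first is the optimal coefficient at zero error. The second is whether the coefficient $(d^2-1)/2$ can be attained on almost all edges of a path simultaneously, since Theorem~\ref{thm:sharp}(b) treats a bounded number of edges. The third is the order of the total cost on general graphs with cycles, which Corollary~\ref{cor:topologies} gives only up to a factor $\log N$ for fixed $d$.

\begin{thebibliography}{99}

\bibitem{Boyd} S. Boyd, A. Ghosh, B. Prabhakar and D. Shah, ``Randomized gossip algorithms,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, 2006.

\bibitem{MST} L. Mazzarella, A. Sarlette and F. Ticozzi, ``Consensus for quantum networks: From symmetry to gossip iterations,'' arXiv:1303.4077, 2013.

\bibitem{SDPJ} G. Shi, D. Dong, I. R. Petersen and K. H. Johansson, ``Reaching a quantum consensus: Master equations that generate symmetrization and synchronization,'' \emph{IEEE Trans. Autom. Control}, vol.~61, 2016.

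\bibitem{Jaf} S. Jafarizadeh, ``Optimizing the gossip algorithm with non-uniform clock distribution over classical \& quantum networks,'' arXiv:1512.03551, 2015.

\bibitem{CLR} P. Caputo, T. M. Liggett and T. Richthammer, ``Proof of Aldous' spectral gap conjecture,'' \emph{J. Amer. Math. Soc.}, vol.~23, 2010.

\bibitem{SLJJ} G. Shi, B. Li, M. Johansson and K. H. Johansson, ``Finite-time convergent gossiping,'' \emph{IEEE/ACM Trans. Netw.}, vol.~24, 2016.

\bibitem{Tic} F. Ticozzi, ``Symmetrizing quantum dynamics beyond gossip-type algorithms,'' arXiv:1509.01621, 2015.

\bibitem{LLWQ} B. Li, S. Li, J. Wu and H. Qi, ``Quantum clique gossiping,'' arXiv:1712.01704, 2017.

\bibitem{Nov} J. Novotn\'y, D. \v{S}t\v{e}rba, I. Jex, H.-H. Kowalski and A. Abedi, ``Consensus and information redistribution in quantum networks,'' arXiv:2610.36391, 2026.

\bibitem{BCH} D. Bacon, I. L. Chuang and A. W. Harrow, ``Efficient quantum circuits for Schur and Clebsch--Gordan transforms,'' \emph{Phys. Rev. Lett.}, vol.~97, 2006.

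\bibitem{YCE} Y. Yang, G. Chiribella and D. Ebler, ``Efficient quantum compression for ensembles of identically prepared mixed states,'' \emph{Phys. Rev. Lett.}, vol.~116, 2016.

\bibitem{HMWY} P. Hayden, A. Maloney, J. Wang and Y. Yang, ``Quantum minimum description of density matrices,'' arXiv:2610.06742, 2026.

\bibitem{YBCH} Y. Yang, G. Bai, G. Chiribella and M. Hayashi, ``Compression for quantum population coding,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, 2018.

\bibitem{LT} E. R. Livine and D. R. Terno, ``Entanglement of zero-angular-momentum mixtures and black-hole entropy,'' \emph{Phys. Rev. A}, vol.~72, 2005.

\bibitem{Moh} A. Moharramipour, L. A. Lessa, C. Wang, T. H. Hsieh and S. Sahu, ``Symmetry-enforced entanglement in maximally mixed states,'' \emph{PRX Quantum}, vol.~5, 2024.

\bibitem{LPRS} Y. Li, F. Pollmann, N. Read and P. Sala, ``Highly entangled stationary states from strong symmetries,'' \emph{Phys. Rev. X}, vol.~15, 2025.

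\bibitem{BRS} S. D. Bartlett, T. Rudolph and R. W. Spekkens, ``Reference frames, superselection rules, and quantum information,'' \emph{Rev. Mod. Phys.}, vol.~79, 2007.

\bibitem{AR} S. Aaronson and G. N. Rothblum, ``Gentle measurement of quantum states and differential privacy,'' in \emph{Proc. ACM STOC}, 2019.

\bibitem{BMS} M. Bordemann, E. Meinrenken and M. Schlichenmaier, ``Toeplitz quantization of K\"ahler manifolds and $gl(N)$, $N\to\infty$ limits,'' \emph{Commun. Math. Phys.}, vol.~165, 1994.

\bibitem{FH} W. Fulton and J. Harris, \emph{Representation Theory: A First Course}. Springer, 1991.

\bibitem{TH} B. M. Terhal and P. Horodecki, ``Schmidt number for density matrices,'' \emph{Phys. Rev. A}, vol.~61, 2000.

\bibitem{GLM} R. Guralnick, M. Larsen and C. Manack, ``Low degree representations of simple Lie groups,'' \emph{Proc. Amer. Math. Soc.}, vol.~140, 2012.

\end{thebibliography}

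\end{document}
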